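# On the resolvent complexity of primal-dual splitting with a fixed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** O'Connor and Vandenberghe derive the primal-dual hybrid gradient method from Douglas–Rachford splitting by embedding the matrix $A$ in a matrix with equal singular values. We determine how far the resulting rates can be improved for each $A$. Consider inclusions $0\in F(x)+A^TG(Ax)$ with $F$ strongly monotone, $G$ monotone or cocoercive, and a given bound on a primal-dual solution. We express the worst-case number of resolvent evaluations needed by deterministic methods in terms of the singular values of $A$, up to an absolute constant factor and one additive logarithm. The lower bound holds for convex minimization and for methods that know $A$. The upper bound is attained by a single method that accesses $A$ only through matrix-vector products. Other arithmetic is not counted.

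**Keywords** Primal-dual algorithms · Douglas–Rachford splitting · oracle complexity · monotone operators

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $f$ and $g$ be closed convex functions and $A$ an $m\times n$ matrix. The problem

$$\text{minimize}\quad f(x)+g(Ax) \tag{1}$$

has the primal-dual optimality condition

$$0\in\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}\begin{bmatrix}x\\z\end{bmatrix}+\begin{bmatrix}F(x)\\G^{-1}(z)\end{bmatrix} \tag{2}$$

with $F=\partial f$ and $G=\partial g$. We study (2) for maximal monotone $F$ and $G$. We assume that it has a solution $(x^\star,z^\star)$ and that, for a given $\nu\in[0,1]$,

$$F-I\ \text{ and }\ G^{-1}-\nu I\ \text{ are monotone},\qquad \|x^\star\|\le1,\qquad\|z^\star\|\le1. \tag{3}$$

Thus $F$ is strongly monotone, and $G$ is cocoercive if $\nu>0$. The constants are normalized by scaling (see §2.1). The goal is a point within distance $\epsilon$ of $x^\star$.

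A standard algorithm for (2) is the primal-dual hybrid gradient (PDHG) method [3, 6]. O'Connor and Vandenberghe [15] identified it with Douglas–Rachford splitting (DRS) for a problem in which $A$ is replaced by $B=[\,A\ \ C\,]$, with $BB^T=\|A\|^2I$. The rates they transfer from DRS [15, §4.3] correspond, for $\|A\|\ge1$, to the iteration counts

$$O(\|A\|\log(1/\epsilon))\quad\text{if }\nu=1,\qquad O(\|A\|/\epsilon)\quad\text{if }\nu=0. \tag{4}$$

The embedding retains only the largest singular value of $A$. Other applications of DRS to (1) use more of the matrix, at the price of solving linear equations [15, §9]. This suggests two questions. How far can (4) be improved for a given matrix? How much of the improvement requires linear equations?

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, with $\sigma_k=0$ for $k>\min\{m,n\}$. Define

$$\theta=\max\{\sqrt\nu,\epsilon\},\qquad h=\#\{k\mid\sigma_k\ge k\theta\},\qquad H=\sum_{k=1}^h\log\frac{2\sigma_k}{k\epsilon}, \tag{5}$$

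and let $\ell=\log((2+\|A\|)/\epsilon)$. A *method* learns about $F$ and $G$ only by evaluating their resolvents, at points and with positive scalar step sizes that it chooses adaptively.

**Theorem** *There is an absolute constant $C_0$ such that the following holds for every matrix $A$, every $\nu\in[0,1]$, and every $\epsilon\in(0,1/10]$.*

*(a) Suppose a deterministic method finds $x^\star$ to within $\epsilon$ for all problems (1) that satisfy (3). Then it needs at least $H/C_0-\ell$ evaluations of the proximal operator of $f$ in the worst case. This is true even if the method knows $A$, and $g$ is a suitable fixed quadratic that it also knows.*

*(b) The deterministic method of §4, given only $\nu$ and $\epsilon$, finds $x^\star$ to within $\epsilon$ for all inclusions (2) that satisfy (3), in at most $C_0(H+\ell)$ iterations. An iteration uses one resolvent of each operator, two products with $A$, and two products with $A^T$.*

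For the matrix $B$ with $m$ large, $H$ has the order of (4). For $A$ itself it can be exponentially smaller (§5.1). In either case, complete knowledge of $A$ saves at most a constant factor and an additive $O(\ell)$ in the worst-case number of resolvents. The constants in our proofs are very large, and the method in (b) computes centroids, whose cost is not counted.

Section 2 collects the tools. Parts (a) and (b) are proved in Sections 3 and 4, which are independent of each other. Section 5 gives examples and discusses earlier work.

## 2 Background material

### 2.1 Resolvents and scaling

We write $J_F=(I+F)^{-1}$ for the resolvent, $\mathrm{prox}_f=J_{\partial f}$, and $\|x\|_D^2=x^TDx$. The identity $J_{tG^{-1}}(y)=y-tJ_{G/t}(y/t)$ shows that resolvents of $G$ and of $G^{-1}$ give the same information.

Suppose $F$ is $\mu$-strongly monotone, $G$ is $(1/\beta)$-cocoercive (with $\beta=\infty$ allowed), $\|x^\star\|\le R_x$, and $\|z^\star\|\le R_z$. Use $x/R_x$ and $z/R_z$ as variables, and multiply the two rows of (2) by $1/(\mu R_x)$ and $R_z/(\mu R_x^2)$. This gives (3), with matrix $R_zA/(\mu R_x)$ and $\nu=R_z^2/(\beta\mu R_x^2)$. The restriction $\nu\le1$ means that $\mu R_x^2\ge R_z^2/\beta$.

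Orthogonal changes of variables preserve (3). In the proofs we therefore take $A$ to be diagonal, with entries $\sigma_k$.

### 2.2 Convex interpolation

A *record* is a finite list of triples $(\xi_i,u_i,\varphi_i)$ such that

$$\varphi_i\ge\varphi_j+u_j^T(\xi_i-\xi_j)\qquad\text{for all }i,j.$$

The convex function $\phi(\xi)=\max_j\{\varphi_j+u_j^T(\xi-\xi_j)\}$ then satisfies $u_i\in\partial\phi(\xi_i)$.

We will extend records by the following variant of Minty's argument [13]. Let $y$ be a vector and $\Lambda$ a positive diagonal matrix. Let $\mathcal P$ and $\hat{\mathcal P}$ be nonempty compact convex sets of pairs $(v,\eta)$ and $(\hat v,\hat\eta)$, with $\eta,\hat\eta$ scalar. Suppose that

$$\Gamma=\eta+\hat\eta-v^T\hat v+\tfrac14\|v+\Lambda\hat v-y\|_{\Lambda^{-1}}^2\ge0\qquad\text{on }\mathcal P\times\hat{\mathcal P}. \tag{6}$$

Then there is a triple $(\xi,u,\varphi)$ with $\xi+\Lambda u=y$ and

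$$\varphi+\hat\eta\ge\xi^T\hat v\ \ \text{on }\hat{\mathcal P},\qquad(u^T\xi-\varphi)+\eta\ge u^Tv\ \ \text{on }\mathcal P. \tag{7}$$

To see this, let $(v_0,\eta_0)$ and $(\hat v_0,\hat\eta_0)$ minimize $\Gamma$. Put $r=y-v_0-\Lambda\hat v_0$ and

$$\xi=v_0+r/2,\qquad u=\hat v_0+\Lambda^{-1}r/2,\qquad\varphi=\xi^T\hat v_0-\hat\eta_0.$$

At the minimizer, the gradients of $\Gamma$ with respect to $v$ and $\hat v$ are $-u$ and $-\xi$. The first-order optimality conditions are therefore

$$\hat\eta-\xi^T\hat v\ge\hat\eta_0-\xi^T\hat v_0,\qquad\eta-u^Tv\ge\eta_0-u^Tv_0.$$

The first is the first inequality in (7). The second gives

$$u^T\xi-\varphi+\eta-u^Tv\ge\eta_0+\hat\eta_0-v_0^T\hat v_0+(\xi-v_0)^T(u-\hat v_0)=\min\Gamma\ge0.$$

### 2.3 Gaussian measures

We use four properties of the Gaussian distributions $\mathcal N(c,\Sigma)$.

1. *Centroids.* Restrict a nondegenerate Gaussian measure to a convex set with nonempty interior. A hyperplane through the centroid leaves at least a fraction $1/e$ of the mass on each side. This is Grünbaum's inequality for log-concave densities [11, Lemma 5.12].

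2. *Slabs.* Let $\zeta$ be a centered Gaussian vector, and let $r_i^T\zeta$ have standard deviation at most $s_it_i$, where $t_i>0$. Then
$$\mathrm{prob}(|r_i^T\zeta|\le t_i\text{ for all }i)\ge\prod_i(1+2s_i^2)^{-1/2}\ge\exp\Big(-\sum_i\min\{s_i,s_i^2\}\Big). \tag{8}$$
By Šidák's inequality [17], the probability is at least the product of the probabilities of the individual slabs. For a standard normal $X$, comparison of a square with its inscribed disc gives $\mathrm{prob}(|X|\le1/s)^2\ge1-e^{-1/(2s^2)}\ge1/(1+2s^2)$.

3. *Shifts.* If $Z=-Z$, the measure of $Z$ under $\mathcal N(c,\Sigma)$ is at least $\exp(-\|c\|_{\Sigma^{-1}}^2/2)$ times its measure under $\mathcal N(0,\Sigma)$. This follows by averaging the density at $\zeta$ and $-\zeta$.

4. *Densities.* For scalars $0<b<a$, the density of $\mathcal N(c',b)$ is at most $\sqrt{a/b}\,\exp\big((c-c')^2/(2(a-b))\big)$ times the density of $\mathcal N(c,a)$.

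## 3 Lower bound

We answer the queries of a method without fixing the function in advance, and keep two distant solutions compatible with all the answers. The matrix is fixed, so the number of queries can be much larger than the dimension. The construction must therefore use the same directions many times.

### 3.1 A model problem

Put $\alpha=1/20$ and $\rho=\alpha^2/2=1/800$. Let $V=\mathbb R^{d_0}\times\cdots\times\mathbb R^{d_I}$, where $d_i=20\cdot2^i$. We call the factors *blocks*. Let $E$ and $S$ be the diagonal matrices that multiply block $i$ by $d_i^{-1/2}$ and $s_i$, where

$$0<s_i\le\frac{\alpha}{2d_i}=\frac1{40d_i}.$$

The model problem has the variable $\xi=(\xi',\xi'')\in V\times V$ and an unknown convex function $\phi$:

$$\text{minimize}\quad\phi(\xi)+\tfrac12\|\xi'\|_S^2+\tfrac12\|\xi''\|_{S^{-1}}^2. \tag{9}$$

A *query* consists of a vector $y=(y',y'')$ and a matrix $\Lambda$ that multiplies block $i$ of both components by some $t_i>0$. The answer is the unique pair $(\xi,u)$ with $u\in\partial\phi(\xi)$ and $\xi+\Lambda u=y$.

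To a triple $(\xi,u,\varphi)$ we attach a primal *mark* $(\xi',\xi'',\varphi)$ and a dual mark $(u'',u',u^T\xi-\varphi)$. Note the order of the components in the second one. For marks $p=(a,b,\eta)$ and $\hat p=(\hat a,\hat b,\hat\eta)$ define

$$\Delta(p,\hat p)=\eta+\hat\eta-a^T\hat b-b^T\hat a,\qquad|p|=1+\|Ea\|+\|b\|.$$

The function $\Delta$ is symmetric, and affine in each argument. A list of triples is a record exactly when $\Delta\ge0$ between every primal and every dual mark.

For $w\in V$, the *solution triple* $\tau(w)$ consists of

$$\xi(w)=(w,-Sw),\qquad u(w)=(-Sw,w),\qquad\varphi(w)=-w^TSw.$$

Both of its marks equal $p(w)=(w,-Sw,-w^TSw)$. Suppose $\Delta(p,p(w))\ge0$ for all marks $p$ of a record. Then $\tau(w)$ can be appended to the record. For the function $\phi$ of §2.2, the point $\xi(w)$ then satisfies the optimality condition of (9), and is its unique solution.

We call a record *$d$-loose* if all its marks have $\eta>0$ and the weights $\omega(p)=|p|/\eta$ satisfy

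$$\omega(p)\le\alpha,\qquad\sum_p\omega(p)^2\le\alpha^2d. \tag{10}$$

The empty record is $d$-loose. The triple $\tau(0)$ can be appended to any $d$-loose record.

### 3.2 One phase

Fix a block $i$, write $d=d_i$ and $T=d/20$, and start from a $d$-loose record. Its marks are called *old*, and marks added below are called *new*. We answer $T$ queries and construct vectors $w_0=0,w_1,\ldots,w_T$ in block $i$. After $k$ answers we will have a record with

$$\|w_k\|^2=k,\qquad|b^Tw_k|\le(\tfrac14+\alpha)\eta\ \ \text{(old marks)},\qquad\eta-b^Tw_k\ge\alpha|p|\ \ \text{(new marks)}. \tag{11}$$

We also maintain $w_k^TMw_k\le4\alpha^2k$, where $M=\sum_{\rm old}bb^T/\eta^2$. By (10), the trace of $M$ is at most $\alpha^2d$.

*Choice of a direction.* Let $(y,\Lambda)$ be the $k$th query. Let $U$ be the subspace of vectors in block $i$ that are orthogonal to all of the following:

- the three vectors $w_{k-1}$, $Mw_{k-1}$, and $y'+y''$;
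- the $4(k-1)$ vectors $a$ and $b$ of the new marks;
- the vectors $b$ of the old marks with $|b^Tw_{k-1}|\ge\eta/4$, of which there are at most $16w_{k-1}^TMw_{k-1}\le k-1$;
- the eigenvectors of $M$ with eigenvalue greater than $4\alpha^2$, which span at most $d/4$ dimensions.

These are at most $5T+d/4=d/2$ conditions, so $\dim U\ge d/2$.

Let $\zeta$ be a standard Gaussian vector in $U$. For an old mark, $a^T\zeta$ has standard deviation at most $\sqrt d\,\|Ea\|\le\sqrt d\,\omega(p)\eta$. By (8) and (10),

$$\mathrm{prob}\big(|a^T\zeta|\le\eta\sqrt d/8\text{ for all old marks}\big)\ge e^{-64\alpha^2d}=e^{-0.16d}.$$

Markov's inequality for $e^{-\|\zeta\|^2}$ gives

$$\mathrm{prob}\big(\|\zeta\|\le\sqrt d/4\big)\le e^{d/16}3^{-d/4}<e^{-0.2d}.$$

Hence some $\zeta$ belongs to the first event and not to the second. Normalizing it, we obtain a unit vector $e_k\in U$ with $|a^Te_k|\le\eta/2$ for all old marks.

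Set $w_k=w_{k-1}+e_k$. The orthogonality conditions give $\|w_k\|^2=k$ and $w_k^TMw_k\le4\alpha^2k$. They also preserve (11) for the marks already present, because $|b^Te_k|\le\alpha\eta$ for an old mark.

*Choice of the answer.* Define the convex set

$$\mathcal B=\{(w_k+a,\,Eb,\,-\alpha)\mid a,b\in V,\ \|a\|\le\alpha,\ \|b\|\le\alpha\}.$$

For every $p=(a,b,\eta)$,

$$\min_{\hat p\in\mathcal B}\Delta(p,\hat p)=\eta-b^Tw_k-\alpha|p|. \tag{12}$$

Write $\pi(p)=e_k^T(a+b)$. Table 1 follows from (10)–(12), the choice of $e_k$, and $\|Ew_k\|<1/4$.

| Mark $p$ | $\Delta(p,\hat p)$ for $\hat p\in\mathcal B$ | $\pi(p)$ |
|---|---|---|
| old | $\ge\eta/2$ | $\ge-\eta$ |
| new | $\ge0$ | $=0$ |
| in $\mathcal B$ | $\ge-3\alpha$ | $\ge1-2\alpha$ |

**Table 1** Bounds available before the $k$th answer.

Let $\mathcal P$ be the convex hull of $\mathcal B$ and the primal marks, and $\hat{\mathcal P}$ the convex hull of $\mathcal B$ and the dual marks. We verify (6), taking $v=(a,b)$ for $p\in\mathcal P$ and $\hat v=(\hat b,\hat a)$ for $\hat p\in\hat{\mathcal P}$. Taking the inner product with $(e_k,e_k)$, which is orthogonal to $y$, shows that

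$$\Gamma\ge\Delta(p,\hat p)+\frac{(\pi(p)+t_i\pi(\hat p))^2}{8t_i}. \tag{13}$$

Write $p$ as a convex combination of one point of $\mathcal B$ and the primal marks. Let $\lambda$ be the coefficient of the point of $\mathcal B$. Let $X$ be the sum, over the old marks, of the coefficient times $\eta$. Define $\hat\lambda$ and $\hat X$ in the same way for $\hat p$. By Table 1 and the record inequalities,

$$\Delta(p,\hat p)\ge-3\alpha\lambda\hat\lambda+\tfrac12(\hat\lambda X+\lambda\hat X).$$

If $\Delta(p,\hat p)\ge0$, then $\Gamma\ge0$. Otherwise $\lambda\hat\lambda>0$, $X\le6\alpha\lambda$, and $\hat X\le6\alpha\hat\lambda$. In that case $\pi(p)\ge(1-8\alpha)\lambda=0.6\lambda$ and $\pi(\hat p)\ge0.6\hat\lambda$, so (13) gives

$$\Gamma\ge-0.15\lambda\hat\lambda+0.36\,\frac{(\lambda+t_i\hat\lambda)^2}{8t_i}\ge(-0.15+0.18)\lambda\hat\lambda\ge0.$$

This holds whatever step size the method has chosen.

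We answer the query with the triple from §2.2. By (7), it can be appended to the record, and both of its marks have $\Delta\ge0$ with all of $\mathcal B$. By (12) they satisfy (11). This completes step $k$.

### 3.3 Change of scale

At the end of the phase put $w=w_T$. Since $s_id\le\alpha/2$, every mark satisfies

$$\Delta(p,p(w))=\eta-b^Tw+s_ia^Tw-s_i\|w\|^2\ge\eta-b^Tw-\tfrac\alpha2|p|.$$

With (10) and (11) this gives

$$\Delta(p,p(w))\ge\eta/2\ \ \text{(old marks)},\qquad\Delta(p,p(w))\ge\alpha|p|/2\ \ \text{(new marks)}. \tag{14}$$

In particular, $\tau(w)$ could be appended to the record. Instead, we apply to all triples the map

$$(\xi,u,\varphi)\mapsto\left(\frac{\xi-\xi(w)}\rho,\ \frac{u-u(w)}\rho,\ \frac{\varphi-\varphi(w)-u(w)^T(\xi-\xi(w))}{\rho^2}\right). \tag{15}$$

This map is invertible, and divides the slack in each record inequality by $\rho^2$. It takes $\tau(w+\rho w')$ to $\tau(w')$. It turns a query $(y,\Lambda)$ into the query $((y-\xi(w)-\Lambda u(w))/\rho,\Lambda)$. We can therefore continue the construction in the new variables.

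Under (15), a primal or dual mark $p=(a,b,\eta)$ becomes

$$\tilde p=\big((a-w)/\rho,\ (b+Sw)/\rho,\ \Delta(p,p(w))/\rho^2\big).$$

We have $|\tilde p|\le|p|/\rho$, because $\rho+\|Ew\|+\|Sw\|\le1$. By (14), the weight of each old mark is multiplied by at most $2\rho$. Each of the $d/10$ new marks has weight at most $2\rho/\alpha=\alpha$. The squared weights add up to at most $(4\rho^2+1/10)\alpha^2d$, so the transformed record is again $d$-loose. The next phase can use the same block or any larger one.

Now choose blocks $i(0)\le\cdots\le i(J)$ and scales $R_j=R_0\rho^j$. The initial scale $R_0>0$ is arbitrary, since we can first apply (15) to the empty record, with $w=0$ and $R_0$ in place of $\rho$. We answer the method's queries in phases $0,\ldots,J-1$, adding arbitrary queries if it stops early. At that point $\tau(0)$ is compatible with the answers. Running phase $J$ on arbitrary queries produces a second compatible solution triple, by (14).

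In the original variables, we have proved the following. If a deterministic method makes at most

$$\sum_{j<J}2^{i(j)} \tag{16}$$

queries, there are two convex functions $\phi$ that give it the same answers. The corresponding solutions of (9) are $\xi(\bar w)$ and $\xi(\tilde w)$, where

$$\bar w=\sum_{j<J}R_jw^{(j)},\qquad\tilde w=\bar w+R_Jw^{(J)}, \tag{17}$$

and $w^{(j)}$ is a vector in block $i(j)$ with $\|w^{(j)}\|^2=d_{i(j)}/20$.

### 3.4 Embedding in the given matrix

For $k\le h$ put $\lambda_k=\log(\sigma_k/(h\epsilon))$. These numbers are nonincreasing and lie in $[0,\ell]$. Since $h^h/h!\le e^h$,

$$H\le2\sum_{k=1}^h(1+\lambda_k). \tag{18}$$

If $h<4\cdot10^{10}$, then $H=O(\ell)$ and part (a) is trivial. Otherwise let $I\ge1$ be the largest integer for which $d=d_I$ is at most $10^{-9}h$. Define

$$\bar\theta=\max\{\sqrt\nu,10\epsilon\}\le1,\qquad s_i=\bar\theta/\sigma_{4d_i}\quad(i<I),\qquad s_I=\frac1{40d}.$$

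We have $\bar\theta/\sigma_k\le10/h\le s_I$ for all $k\le h$. Hence the $s_i$ are nondecreasing and satisfy the condition of §3.1.

Assign $2d_i$ consecutive coordinates of $x$ to the two components of block $i$, for $i=0,\ldots,I$ in turn. Their indices $k$ are at most $4d_i$, so they satisfy $s_i\sigma_k\ge\bar\theta$. On these coordinates we identify $x$ with $\sqrt{s_i}\,\xi$. Let $\mathcal K_i$ be the set of indices that belong to block $i$ of $\xi''$, and define

$$f(x)=\phi(\xi)+\tfrac12\|x\|^2,\qquad g(y)=\frac12\sum_{i=0}^I\sum_{k\in\mathcal K_i}\frac{s_i^{-2}-1}{\sigma_k^2}\,y_k^2.$$

The function $f$ is 1-strongly convex. The Hessian of $g$ lies between $0$ and $\bar\theta^{-2}I$, so $(\partial g)^{-1}-\nu I$ is monotone. Problem (1) is (9), plus half the squared norm of the unassigned coordinates. An evaluation of $\mathrm{prox}_{tf}$ reduces to one query, with $t_i=t/((1+t)s_i)$.

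If $\xi(w)$ solves (9), the corresponding $x^\star$ and $z^\star=\nabla g(Ax^\star)$ satisfy

$$\|x^\star\|^2\le2\|w\|_S^2,\qquad\|z^\star\|^2\le\|w\|_S^2/\bar\theta^2. \tag{19}$$

Call block $i$ *available* at scale $R$ if $s_iR^2\le\bar\theta^2/d$. We use the scales $R=60\epsilon\rho^{-l}$ for decreasing integers $l$. The first is the largest scale at which block $0$ is available, and the last is $R_J=60\epsilon$. At each scale we choose the largest available block. Block $I$ is available at the last scale, because $3600\epsilon^2\le40\bar\theta^2$.

Suppose block $i$ is first used at scale $R$. Its component in either vector (17) then has norm at most $2R\sqrt{d_i/20}$. Both vectors therefore satisfy

$$\|w\|_S^2\le\sum_i\frac{\bar\theta^2d_i}{5d}\le0.4\,\bar\theta^2.$$

By (19), both problems satisfy (3). Their solutions $x^\star$ differ by at least

$$\sqrt{s_I}\,R_J\sqrt{d/20}=60\epsilon/\sqrt{800}>2\epsilon.$$

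The method fails on one of them, so its worst-case number $N$ of evaluations must exceed (16).

It remains to evaluate (16). A block $i<I$ is available whenever $\rho^{-2l}\le\sigma_{4d_i}/(360d\epsilon)$. We have $360d\le\rho^2h$ and $\log\rho^{-2}<14$, so this includes all integers $1\le l\le1+\lambda_{4d_i}/14$. There are at least $(1+\lambda_{4d_i})/15$ of them. Using $2^{i(j)}\ge\frac12\sum_{i\le i(j)}2^i$ and the monotonicity of $\lambda_k$, we obtain

$$N>\frac1{30}\sum_{i<I}2^i(1+\lambda_{80\cdot2^i})\ge\frac1{2400}\sum_{k=80}^{4d-1}(1+\lambda_k)\ge\frac1{2400}\left(\frac{4d-1}{2h}H-79(1+\ell)\right).$$

The last step uses (18). Since $d>10^{-9}h/2$ and $\ell\ge1$, this proves part (a).

## 4 A matching method

### 4.1 Cuts from resolvents

In this section $S$ denotes the skew-symmetric matrix in (2), and

$$w^\star=(x^\star,z^\star),\qquad\Omega=\{(x,z)\mid\|z\|\le1\},\qquad D=\mathrm{diag}(I,\nu I).$$

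Let $J$ be the smallest integer with $2^J\epsilon^2\ge2$. For $j=0,\ldots,J$ put

$$\delta_j=2^{J-j}\epsilon^2,\qquad\theta_j^2=\max\{\nu,\delta_j\},\qquad D_j=\mathrm{diag}(I,\theta_j^2I).$$

Note that $\theta_J=\theta$. Given $v=(x,z)$ and $p>0$, we compute $u=(\bar x,\bar z)$ and $r$ by the forward-backward step

$$\bar x=J_{F/p}\Big(x-\frac{A^Tz}p\Big),\qquad\bar z=J_{G^{-1}/(p\theta_j^2)}\Big(z+\frac{Ax}{p\theta_j^2}\Big),\qquad r=(pD_j-S)(v-u). \tag{20}$$

The vector $r$ belongs to the right-hand side of (2), evaluated at $u$. By (3), the function

$$\chi(w)=r^T(w-u)+\|w-u\|_D^2$$

satisfies $\chi(w^\star)\le0$. Since $S$ is skew-symmetric, we also have

$$r^T(v-w)\ge p\|v-u\|_{D_j}^2-\chi(w)\qquad\text{for all }w. \tag{21}$$

### 4.2 The algorithm

Let $K=10^7$ and $L=10^9$. The algorithm maintains a function $\psi$ and a polyhedron $P$. It starts with $\psi(w)=\|w\|_D^2-\delta_0$, $P=\mathbb R^{n+m}$, and $c_0=0$.

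Phase $j=0,\ldots,J-1$ runs through $p=1,2,4,\ldots$. For each $p$ it repeats the following iteration $Lp$ times, unless step 3 ends the phase first.

1. Let $v$ be the centroid of $\mathcal N\big(c_j,\frac{\delta_j}{Kp}D_j^{-1}\big)$ restricted to $P$. Compute (20).
2. If $\min_\Omega\max\{\psi,\chi\}<-\delta_{j+1}$, replace $\psi$ by $\max\{\psi,\chi\}$ and add the *cut* $r^T(w-v)\le0$ to $P$.
3. Otherwise replace $\psi$ by $\max\{\psi,\chi-\eta\}$, with $\eta\ge0$ chosen to make its minimum over $\Omega$ equal to $-\delta_{j+1}$. Let $c_{j+1}$ be a minimizer, replace $P$ by $2P-c_{j+1}$, and end the phase.

The output is the $x$-component of $c_J$. The number $\eta$ in step 3 exists by continuity. In step 2 we have $r\ne0$, since $r=0$ implies $\chi\ge0$. By property 1 of §2.3, $P$ always has nonempty interior.

The function $\psi$ only increases, $\psi(w^\star)\le0$, and $\psi-\|\cdot\|_D^2$ is convex. From the moment $c_j$ is defined, we therefore have

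$$\|w-c_j\|_D^2\le\psi(w)+\delta_j\qquad\text{for }w\in\Omega.$$

Taking $w=w^\star$ and $j=J$ shows that the output is within $\epsilon$ of $x^\star$. Taking $w=c_{j+1}$, and using the bound on $z$ in $\Omega$, gives the first of the two properties

$$\|c_{j+1}-c_j\|_{D_j}^2\le5\delta_j,\qquad\chi(c_j)\le-\delta_j\ \text{ for every cut made before phase }j. \tag{22}$$

The second is immediate from steps 2 and 3.

### 4.3 Convergence analysis

We bound the number of iterations in any initial part of a run, which also proves termination. If the run is interrupted in phase $j$, we take all later centers equal to a minimizer of the current $\psi$ over $\Omega$. We regard the remaining phases as containing only the dilation of $P$. Properties (22) still hold. In all cases we add an empty phase $J$ and put $c_{J+1}=c_J$.

Let $P_j$ be the polyhedron at the start of phase $j$, and $P_j'$ the polyhedron after its last cut. Thus $P_{j+1}=2P_j'-c_{j+1}$.

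*Reference parameters.* Let $p_j$ be the largest $p$ for which phase $j$ completed $Lp$ cuts, or zero if there is none. Define

$$q_j=1+\#\{k\mid\sigma_k\ge k\theta_j\},\qquad\kappa_j=\max_{0\le i\le J}2^{-|i-j|}\max\{p_i,q_i\}.$$

Put $Q=\sum_jq_j$ and $T=\sum_j\kappa_j$. Consecutive $\kappa_j$ differ by at most a factor of two. Phase $j$ uses only values $p\le2\kappa_j$, so the total number of iterations is at most $4LT$.

If the maximum defining $\kappa_j$ is attained at $i$, the triangle inequality shows that $\kappa_i=\max\{p_i,q_i\}$. Summing geometric series gives

$$T\le3Q+3\sum_{j:\,\kappa_j=p_j}\kappa_j. \tag{23}$$

An index $k$ is counted in $q_j$ only if $k\le h$ and $\sigma_k\ge k2^{(J-j)/2}\epsilon$. This happens for at most $1+2\log_2(\sigma_k/(k\epsilon))$ values of $j$. Hence

$$Q\le J+1+3H. \tag{24}$$

We will follow the mass of the polyhedron under the measures

$$\pi_j=\mathcal N(c_j,\Sigma_j),\qquad\Sigma_j=\frac{\delta_j}{K\kappa_j}D_j^{-1}.$$

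Their covariances satisfy $\Sigma_j/4\preceq\Sigma_{j+1}\preceq2\Sigma_j$. If $\kappa_j=p_j$, phase $j$ made $L\kappa_j$ centroid cuts for the measure $\pi_j$. Since $\log(1-1/e)<-0.45$,

$$\log\pi_j(P_j')\le\log\pi_j(P_j)-0.45L\kappa_j\qquad\text{if }\kappa_j=p_j. \tag{25}$$

In the other phases we only use $P_j'\subseteq P_j$.

*Slack in the cuts.* Define

$$W_j(p)=\frac1{p\delta_j}(pD_j-S)D_j^{-1}(pD_j-S)^T=\frac p{\delta_j}D_j+\frac1{p\delta_j}S^TD_j^{-1}S,$$

and $W_j=W_j(\kappa_j)$. The second expression shows that

$$W_j\preceq2W_{j+1},\qquad W_j(p)\preceq(4\kappa_j/p)W_j\quad\text{for }p\le2\kappa_j. \tag{26}$$

In the coordinates of §2.1, $W_j$ is diagonal. The entries of $KW_j\Sigma_j$ for $x_k$ and $z_k$ equal $1+\sigma_k^2/(\kappa_j\theta_j)^2$. Call these coordinates *large* in phase $j$ if $k<q_j$, and *small* otherwise. There are at most $2\kappa_j$ large coordinates. On the small ones $\sigma_k<q_j\theta_j\le\kappa_j\theta_j$, so $\Sigma_j$ is bounded there by $(2/K)W_j^{-1}$.

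Consider a cut made in phase $i$ with parameter $p$, and put $t=r^T(v-c_{i+1})$. By (21) and (22), $t\ge p\|v-u\|_{D_i}^2+\delta_i/2$. Hence

$$t^2\ge2p\delta_i\|v-u\|_{D_i}^2=2r^TW_i(p)^{-1}r.$$

In $P_j'$, for $j\ge i$, this cut has the form $r^T(w-v)\le b_j$, where

$$b_i=0,\qquad b_{j+1}=2b_j+r^T(v-c_{j+1}).$$

All terms $r^T(v-c_{j+1})$ are positive, again by (21) and (22). The slack of $c_{j+1}$ in this constraint is therefore $t_j=b_j+r^T(v-c_{j+1})\ge2^{j-i-1}t$. With (26), this gives

$$r^TW_j^{-1}r\le8\cdot2^{i-j}(\kappa_i/p)\,t_j^2. \tag{27}$$

The set $Z_j=\{\zeta\mid c_{j+1}\pm2\zeta\in P_j'\}$ is the intersection of the slabs $|r^T\zeta|\le t_j/2$. By (8) and (27), every centered Gaussian vector with covariance at most $(2/K)W_j^{-1}$ satisfies

$$\mathrm{prob}(\zeta\in Z_j)\ge e^{-B_j},\qquad B_j=\sum8\sqrt{2^{i-j}\kappa_i/(Kp)}, \tag{28}$$

where the sum is over the cuts in $P_j'$. Phase $i$ makes at most $Lp$ cuts for each power of two $p\le2\kappa_i$. Summing over $j$ and $p$, we find

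$$\sum_{j=0}^JB_j\le\frac{8\sqrt2}{(1-2^{-1/2})^2}\frac{LT}{\sqrt K}\le\frac{132LT}{\sqrt K}. \tag{29}$$

*Passing to the next phase.* Put $\Theta=\Sigma_j-\Sigma_{j+1}/16$, so that $\frac78\Sigma_j\preceq\Theta\preceq\Sigma_j$. Let $\xi\sim\mathcal N(0,\Sigma_{j+1})$. Let $\zeta$ be independent of $\xi$, zero on the large coordinates, and distributed as $\mathcal N(c_j-c_{j+1},\Theta)$ on the small ones. Define

$$Y=c_{j+1}+\xi/4+\zeta.$$

Suppose $c_{j+1}+\xi\in P_{j+1}$ and $\zeta\in Z_j$. Then $Y$ is the midpoint of the two points $c_{j+1}+\xi/2$ and $c_{j+1}+2\zeta$ of $P_j'$. Therefore

$$\pi_{j+1}(P_{j+1})\,\mathrm{prob}(\zeta\in Z_j)\le\mathrm{prob}(Y\in P_j').$$

We bound $\mathrm{prob}(\zeta\in Z_j)$ from below by (28) and property 3 of §2.3. On the small coordinates, $Y$ has the same distribution as $\pi_j$. On each large coordinate we compare the two densities by property 4, with $\sqrt{a/b}\le8$. The exponents due to the shift of the mean, over the small and large coordinates together, add up to

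$$\tfrac12\|c_j-c_{j+1}\|_{\Theta^{-1}}^2\le\tfrac47\cdot5K\kappa_j\le3K\kappa_j,$$

by (22). Since $2\log8<5$, we obtain

$$\log\pi_{j+1}(P_{j+1})\le\log\pi_j(P_j')+B_j+(3K+5)\kappa_j. \tag{30}$$

*The final mass.* In phase $J$ the large coordinates are those with $k\le h$. Reduce the variances of $\pi_J$ on these coordinates to the entries of $W_J^{-1}/K$. By (28), the resulting measure gives $P_J$ mass at least $e^{-B_J}$. Its density exceeds that of $\pi_J$ by at most the factor

$$\prod_{k\le h}\Big(1+\frac{\sigma_k^2}{\kappa_J^2\theta^2}\Big)\le\prod_{k\le h}\Big(\frac{2\sigma_k}{k\epsilon}\Big)^2=e^{2H}.$$

Thus $\log\pi_J(P_J)\ge-B_J-2H$.

Starting from $\pi_0(P_0)=1$, we add (25) and (30) over the phases, and use (23) and (29):

$$0.45L\,(T/3-Q)\le\big(132L/\sqrt K+3K+5\big)T+2H\le0.075LT+2H.$$

It follows that $T\le6Q+H$. By (24), the number of iterations is at most $4L(19H+6J+6)$. Since $J=O(\log(1/\epsilon))$, this proves part (b).

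## 5 Comparison with PDHG

### 5.1 Examples

The matrix $B$ of [15] has $m$ singular values equal to $\|A\|$. If $m\ge\|A\|/\theta\ge1$, its quantity (5) has the order

$$\frac{\|A\|}\theta\log\frac{2\theta}\epsilon.$$

For $\nu=1$ and $\nu=0$ these are the two counts in (4). The loss due to the embedding is therefore measured by comparing $H$ for $B$ with $H$ for $A$.

Table 2 lists three cases. In each of them $H/\ell\to\infty$ as $a\to\infty$, uniformly in $\epsilon$. For large $a$, the entries are thus the exact order of the optimal deterministic count.

| $\sigma_k$ | $\nu=1$ | $\nu=0$ |
|---|---|---|
| $a$ | $a\log(1/\epsilon)$ | $a/\epsilon$ |
| $ak^{-\gamma}$, with $\gamma>0$ fixed | $a^{1/(1+\gamma)}\log(1/\epsilon)$ | $(a/\epsilon)^{1/(1+\gamma)}$ |
| $a2^{1-k}$ | $\log a\,\log(a/\epsilon)$ | $\log^2(a/\epsilon)$ |

**Table 2** Order of $H$ for large $a=\|A\|$, in dimensions large enough that $h<\min\{m,n\}$.

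The first row also applies to multiples of a sufficiently large first-difference matrix, since at least half of its singular values exceed half its norm. For these matrices, fast linear solvers cannot improve the order of (4) over the class (3).

### 5.2 Related work

Ouyang and Xu [16] and Zhang, Hong, and Zhang [20] prove lower bounds for bilinear saddle-point problems in terms of $\|A\|$. They choose a difficult matrix, accessible only through products, whose dimension grows with the number of iterations. Dereziński, Epperly, and Meyer [4] prove lower bounds on the number of products for linear equations, and allow randomization. Woodworth and Srebro [19] give lower bounds for proximal oracles of sums of functions in high dimension. Part (a) differs in holding for each prescribed matrix, with all linear algebra free. For $A=I$ and convex functions, Briceño-Arias and Roldán [2] improve the constant in the linear rate used in [15].

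Dependence on the whole spectrum is classical for the conjugate gradient method [1]. Closest to (5) is the work of Liu, Zhao, Xu, Yue, and Fang [10]. They minimize a $\mu$-strongly convex quadratic with Hessian eigenvalues $\lambda_k$ in $\tilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ gradient evaluations. Their lower bounds match up to logarithmic factors for classes of spectra, and their extension to general functions assumes a Lipschitz Hessian. Fomin and Gasnikov [7] use cutting planes for saddle-point problems with a given low-dimensional block. For bounds in terms of the dimension, see [14] and the recent preprint [21].

Several ingredients of the proofs are borrowed. Nested constructions at decreasing scales go back to Nemirovsky and Yudin [14]. The choice of direction in §3.2 combines Gluskin's use of Gaussian measure [9] with the freezing of constraints of Lovett and Meka [12]. The separating hyperplane (20) is of the type used by Solodov and Tseng [18], and $\psi$ is a quadratic lower model, as in [5]. Cutting a log-concave measure through its centroid to exploit a margin appears in [8].

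## 6 Conclusion

The reformulation that turns PDHG into DRS treats all singular values of $A$ as equal to the largest. Under (3), formula (5) measures what is lost, up to a constant factor and the additive term $\ell$. To the same precision, convex minimization needs as many resolvent evaluations as general monotone inclusions.

Spingarn's method, ADMM, and primal-dual DRS, in the forms described in [15, §9], combine resolvents with the solution of linear equations. They are all subject to part (a). Part (b) matches that bound with matrix-vector products only, so linear equations are not needed to reach the optimal order for any matrix.

The lower bound does not cover randomized methods, resolvents in arbitrary metrics, or additional structure such as the separability used in [15, §7]. The method of §4 is not practical as it stands, and we do not know whether its iteration count can be attained with the storage and arithmetic of a PDHG iteration.
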